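\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate,1]{noitemsep,label=(\arabic*)}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Samurai Auctioneer\\
\large Optimal Mechanisms with Costly Audits and Known Wealth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BS} and \citet{KPtight} study how to audit one agent who holds a given surplus.
This note lets the principal also choose an allocation among many agents, in a version of the problem where wealth is known.
Agents are risk neutral and have bounded, independent private values.
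After allocating, the principal can learn an agent's type at cost $k$, and his transfer must lie in a known interval of length $P$.
I show that the choice of audits can be eliminated exactly, using the number $q=k/(k+P)$.
For one-dimensional types with linear values, I derive the optimal profit for all distributions, feasibility constraints and wealth levels.
If wealth covers values, it is optimal to allocate as Myerson would for explicitly inflated distributions, to let winners pay with debt, and to audit them in proportion to their shortfall.
For a single excludable agent with a possibly multidimensional type, the problem is equivalent to one \emph{without} audits in which the surplus is divided by an independent uniform draw from $[q,1]$.
In that case, and also for many excludable agents with sufficient wealth and no production costs, audits multiply profit by at most $\ln(1/q)/(1-q)$.
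This factor is attained.
\end{abstract}

\section{Model}\label{sec:model}

\paragraph*{Setup.}
A principal (she) faces agents $i=1,\dots,n$.
Agent $i$ privately knows his type $\theta_i$, drawn from a distribution $F_i$ on a compact metric space $\Theta_i$.
Types are independent.
The principal chooses an outcome $z$ in a compact metric space $Z$ at cost $C(z)$.
Type $x$ of agent $i$ values $z$ at $v_i(x,z)\geq 0$.
The functions $C$ and $v_i$ are continuous, and they are extended to lotteries $\zeta\in\Delta(Z)$ by taking expectations.
All other maps are Borel.

Agent $i$ has known wealth $w_i>0$, and the principal has funds $\tau_i\geq 0$ with which to reward him.
His transfer $t_i$ to the principal must therefore lie in $[-\tau_i,w_i]$.
Once the outcome is final, she can \emph{audit} him at cost $k_i>0$ and thereby learn $\theta_i$.
His payoff is $v_i(\theta_i,z)-t_i$, and his outside option is worth zero.
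Her profit is the sum of the transfers less $C(z)$ and the audit costs.
Define
\begin{equation*}
  P_i=w_i+\tau_i
  \qquad\text{and}\qquad
  q_i=\frac{k_i}{k_i+P_i}\in(0,1).
\end{equation*}
Thus $P_i$ is the most that an audit can put at stake.
I drop the index $i$ when only one agent is under discussion.

The instruments are those of \citet{BS}: random audits at a linear cost, bounded penalties and bounded rewards.
The difference, apart from the allocation and the number of agents, is that in their model the agent's liability is itself his private information.
Neither model contains the other.\footnote{If an audited agent could also be stripped of his value $v_i(\theta_i,z)$, the optimal profit would lie between the optimal profits of the present model at the wealth levels $w_i$ and $w_i+\max v_i$.}
They share the difficulty that distant incentive constraints bind, so that the envelope theorem does not determine transfers.
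\citet{BS}, \citet{CW} and \citet{KPdivision,KPtight} respond to it by describing the shape of undominated mechanisms for one agent and a given surplus.
The aim here is to find the optimum.

\paragraph*{Mechanisms.}
The principal has commitment power.
By the usual revelation argument, she can ask for types directly.

\begin{definition}
In a \emph{mechanism}, the agents report their types, and then:
\begin{enumerate}
  \item An \emph{allocation rule} $g\colon\prod_i\Theta_i\to\Delta(Z)$ draws the outcome.
  \item The principal audits some agents, possibly at random and one after another.
  \item She sets transfers $t_i\in[-\tau_i,w_i]$ based on everything she has observed.
\end{enumerate}
When the others are truthful, every type of every agent must find the truth optimal and must expect a non-negative payoff.
\end{definition}

Let $V$ be the supremum of expected profit over all mechanisms.
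Let $V_0$ be the supremum over mechanisms that never audit.

\paragraph*{Incentives and profit.}
Given $g$, let $Q_i(y)\in\Delta(Z)$ be the lottery that results when $i$ reports $y$ and the others are truthful.
Following \citet{KPtight}, I describe incentives by what a deviator stands to lose.
Each report $y$ has two prices: the expected transfer $T_i(y)$ of an honest agent, and the expected transfer $L_i(y)$ of a liar.

\begin{definition}
A \emph{plan} consists of an allocation rule and bounded functions $T_i\leq L_i$ on $\Theta_i$ such that $U_i(x)=v_i(x,Q_i(x))-T_i(x)$ satisfies
\begin{equation}\label{eq:IC}
  U_i(x)\geq \max\{0,\;v_i(x,Q_i(y))-L_i(y)\}
  \qquad\text{for all }i,x,y.
\end{equation}
The plan is \emph{feasible} if $-\tau_i\leq T_i$ and $L_i\leq w_i$ for all $i$.
Its \emph{profit} is
\begin{equation}\label{eq:profit}
  \Pi=\sum_i\frac{\E[T_i(\theta_i)-q_iL_i(\theta_i)]}{1-q_i}-\E[C(z)].
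\end{equation}
\end{definition}

To \emph{enforce} two prices $T\leq L$ in $[-\tau,w]$ means the following.
The agent is audited with probability
\begin{equation}\label{eq:audit}
  a=(L-T)/P .
\end{equation}
If audited, he receives $\tau$ when his report was true and pays $w$ when it was false.
If not audited, he pays $(T+a\tau)/(1-a)$.

\begin{lemma}\label{lem:plans}
Every mechanism induces a feasible plan with the same allocation rule, the same utilities and weakly higher profit.
Conversely, enforcing the prices of a feasible plan yields a mechanism whose profit is \eqref{eq:profit}.
\end{lemma}

Extreme rewards and penalties go back to \citet{BS}.
Equation \eqref{eq:audit} is the counterpart of the audit probability $\beta_\lambda$ of \citet{KPtight}, with the stake $w+\tau$ in place of their $x+\tau$.

\section{Optimal allocations and audits}

\subsection{Characterization}

\paragraph*{One-dimensional types.}
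Call the environment \emph{one-dimensional} if $\Theta_i=[0,\bar x_i]$, $Z\subseteq[0,1]^n$ and $v_i(x,z)=xz_i$.
This covers single-object and position auctions, quality provision and public goods.
The distributions may differ across agents and may have atoms and gaps.

Rank types from the top by setting
\[
  X_i(u)=\max\{x\in\Theta_i\colon \Pr(\theta_i\geq x)\geq u\},\qquad u\in[0,1].
\]
The \emph{rank} of a report $y$ is drawn uniformly from $[\Pr(\theta_i>y),\Pr(\theta_i\geq y)]$, independently of everything else.
The rank $s_i$ of a truthful report is uniform on $[0,1]$, and $X_i(s_i)=\theta_i$ almost surely.
Define
\begin{equation}\label{eq:R}
  R_i(u)=\frac{1}{1-q_i}\int_{q_iu}^{u}X_i(u')\,du'.
\end{equation}
Let $\bar R_i$ be the least concave majorant of $R_i$ on $[0,1]$.
The \emph{virtual value} $\varphi_i$ is the right derivative of $\bar R_i$ (at $1$, the left derivative).

\begin{definition}\label{def:debt}
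The \emph{debt auction} converts the reports $y_i$ into ranks $s_i$ and proceeds as follows.
\begin{enumerate}
  \item The outcome $z(s)$ maximizes $\sum_i\varphi_i(s_i)z_i-C(z)$ over $Z$.
  Ties are broken by a rule that depends only on the vector of virtual values.
  \item Given $s_{-i}$, each unit $\ell\in[0,z_i(0,s_{-i}))$ has a \emph{cutoff} $\sigma_i(\ell)$, the Lebesgue measure of $\{u\colon z_i(u,s_{-i})>\ell\}$, and a \emph{face value}
  \[
    D_i(\ell)=X_i\big(q_i\sigma_i(\ell)\big).
  \]
  \item The principal enforces the prices
  \begin{equation}\label{eq:debt}
    T_i=\int_0^{z_i(s)}\min\{y_i,D_i(\ell)\}\,d\ell
    \qquad\text{and}\qquad
    L_i=\int_0^{z_i(s)}D_i(\ell)\,d\ell .
  \end{equation}
\end{enumerate}
\end{definition}

An agent thus owes the face value of each unit he wins.
If he claims that the unit is worth less, he pays in expectation what he says it is worth.
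His audit probability is his total shortfall divided by $P_i$.

\begin{theorem}\label{thm:auction}
Let the environment be one-dimensional, and let $w_i\geq\bar x_i$ for all $i$.
\begin{enumerate}
  \item The debt auction is optimal, and, with independent uniform $s_1,\dots,s_n$,
  \begin{equation}\label{eq:value}
    V=\E\Big[\max_{z\in Z}\Big\{\sum_i\varphi_i(s_i)z_i-C(z)\Big\}\Big].
  \end{equation}
  \item In the debt auction, whatever the others report, the truth is optimal and yields a non-negative expected payoff.
  \item Let $F_i$ be atomless with full support.
  In every optimal mechanism, for almost every $u$, type $X_i(q_iu)$ is indifferent between the truth and the report $X_i(u)$.
  Almost all types below $X_i(q_i)$ have zero utility.
\end{enumerate}
\end{theorem}

Note that $R_i(u)=u\tilde X_i(u)$, where $\tilde X_i(u)$ is the average of $X_i$ over $[q_iu,u]$.
Hence $R_i$ is the revenue curve, in the sense of \citet{BR}, of the distribution with quantiles $\tilde X_i\geq X_i$.
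The principal earns exactly what the seller of \citet{Myerson} earns without audits from these inflated distributions, and she allocates across ranks as that seller does.

Claim (3) identifies distant constraints that bind.
In terms of ranks, they do not depend on the distribution, the competitors or the feasible set.
To see where $q$ comes from, raise the face value of a unit by one dollar.
The principal gains a dollar from each winner who pays in full, and spends $k/P$ more on auditing each winner who does not.
The two effects balance when a fraction $q$ of the winners pays in full.

\begin{corollary}\label{cor:object}
Let one object be sold, at no production cost, to symmetric bidders with $w\geq\bar x$.
Let $F$ be atomless with full support, and let $uX(u)$ be strictly concave.
Define $\hat x(p)$ by $1-F(\hat x(p))=q(1-F(p))$.
Then the virtual value of type $x$ is
\[
  x-\frac{k}{P}\big(\hat x(x)-x\big),
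\]
and the following auction is optimal.
The highest report $y$ wins if it exceeds the reserve $r$ that solves $r=q\hat x(r)$.
With $p$ the larger of $r$ and the highest competing report, the winner pays $\min\{y,\hat x(p)\}$ in expectation and is audited with probability $\max\{0,\hat x(p)-y\}/P$.
Losers neither pay nor are audited.
\end{corollary}

For the uniform distribution on $[0,1]$, the virtual value is $x-q(1-x)$ and the reserve is $q/(1+q)$.
The profit from a single buyer is $1/(2+2q)$.
It moves from the monopoly profit $1/4$ to the full surplus $1/2$ as $q$ falls from $1$ to $0$.

As a second example, consider a non-excludable public good that costs $c$ per head, with symmetric agents and $w\geq\bar x$.
By \eqref{eq:value} and the law of large numbers, $V/n$ converges to $\max\{0,R(1)-c\}$.
Here $R(1)$ is the mean value among the lowest fraction $1-q$ of types.
Without audits, a large population can be made to pay only the lowest possible value per head \citep{Rob,MP}.

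I know of no earlier solution to the problem in Theorem~\ref{thm:auction}.
\citet{BB} combine screening with costly audits and bounded penalties for one agent, but their audits are noisy and they work with local constraints.
\citet{AW} study one agent who is inspected before trade, and they also find that distant constraints bind.
Verification is free in the auctions of \citet{ABMM}.
It is free but imperfect in \citet{BK}, who obtain a different virtual value between Myerson's and the true value.
\citet{BP} obtain capped royalties when the seller audits the winner's later income rather than his type.
\citet{BDL} and \citet{HL} study costly verification without transfers.

The optimal profit can also be found when wealth does not cover values.
For $\mu_i\in[0,1]$, let $b_i(u)=q_iu+(1-q_i)\mu_i$ and
\begin{equation}\label{eq:Rmu}
  R_i^{\mu}(u)=
  \begin{cases}
    0,&\text{if }u\leq\mu_i;\\[2pt]
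    \dfrac{1}{1-q_i}\displaystyle\int_{b_i(u)}^{u}X_i(u')\,du',&\text{if }u>\mu_i.
  \end{cases}
\end{equation}
Derive $\bar R_i^\mu$ and $\varphi_i^\mu$ from $R_i^\mu$ as before.
Let $S(\mu)$ be the right side of \eqref{eq:value} with $\varphi_i^\mu$ in place of $\varphi_i$.

\begin{theorem}\label{thm:wealth}
In every one-dimensional environment,
\[
  V=\min_{\mu\in[0,1]^n}\Big\{S(\mu)+\sum_i\mu_iw_i\Big\}.
\]
\end{theorem}

The proof approaches $V$ by averaging debt auctions with virtual values $\varphi_i^\mu$ and face values $X_i(b_i(\sigma_i(\ell)))$ or zero.
The resulting mechanisms need not be truthful in dominant strategies.
The multipliers play the same role as in the budget-constrained auctions without audits of \citet{LR} and \citet{FH}.

\paragraph*{Arbitrary types.}
Now allow the general types and outcomes of Section~\ref{sec:model}, for example several goods with correlated values.
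Such problems have no general explicit solution even without audits.
The next theorem shows that, with one agent, audits only change the distribution of values.

In the \emph{auxiliary problem} there are no audits.
The agent's type is $(\theta,s)$, where $s$ is uniform on $[q,1]$ and independent of $\theta$.
Type $(x,s)$ has the (possibly negative) value
\begin{equation}\label{eq:aux}
  C(z)+\frac{v(x,z)-C(z)}{s}.
\end{equation}
The cost $C$ and the bounds on transfers are unchanged.
When $C=0$, the value is simply $v/s$.

A \emph{null outcome} $z_0$ has $v(\cdot,z_0)=0$ and $C(z_0)=0$.
A \emph{menu} is a compact set of items $(\zeta,\pi)\in\Delta(Z)\times[-\tau,w]$ that contains $(z_0,0)$.
The \emph{markup} of an item is $\pi-C(\zeta)$.

\begin{theorem}\label{thm:scaling}
Let $n=1$ and $C\geq0$, and let there be a null outcome.
Then $V$ equals the optimal profit in the auxiliary problem, and that problem has an optimal menu with non-negative markups.
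For every such menu $M$, the following mechanism is optimal in the problem with audits.
After report $y$, take an item $(\zeta,\pi)$ that the auxiliary type $(y,q)$ would choose from $M$, draw the outcome from $\zeta$, and enforce
\[
  L(y)=\pi
  \qquad\text{and}\qquad
  T(y)=v(y,\zeta)-\max_{(\zeta',\pi')\in M}\{v(y,\zeta')-\pi'\}.
\]
\end{theorem}

In words, the principal posts list prices and steers the agent to the item he would buy if all markups were multiplied by $q$.
She grants the smallest discount that makes him accept this item, and audits in proportion to the discount.

With many agents there is a related formula.
Fix an allocation rule $g$, and let $\nu_i$ be the distribution of $Q_i(\theta_i)$ on $\Delta(Z)$.
Think of a market in which the buyers are distributed according to $F_i$ and the supply of lotteries is $m\nu_i$, where $m\in(0,1]$.
Unserved buyers receive an item $\varnothing$ with $v_i(\cdot,\varnothing)=0$.
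The greatest surplus in this market is
\[
  W_i^g(m)=\max\Big\{\int v_i\,d\gamma\colon \gamma\text{ has marginals }F_i\text{ and }m\nu_i+(1-m)\delta_\varnothing\Big\}.
\]

\begin{theorem}\label{thm:markets}
If $w_i\geq\max v_i$ for all $i$, then
\[
  V=\sup_g\Big\{\sum_i\frac{W_i^g(1)-W_i^g(q_i)}{1-q_i}-\E[C(z)]\Big\},
\]
where $g$ ranges over all allocation rules, with no incentive constraints.
\end{theorem}

The proof assigns lotteries as the market with full supply does.
It leaves each type only his utility at competitive prices in the market with supply $q_i\nu_i$.

\paragraph*{The value of audits.}
Say that \emph{agents are excludable} if for each set $J$ of agents there is a map $e_J\colon Z\to Z$ such that $v_i(\cdot,e_J(z))=0$ for $i\in J$ and $v_i(\cdot,e_J(z))=v_i(\cdot,z)$ for $i\notin J$.
This holds in any auction of private goods in which the seller may keep goods.

\begin{theorem}\label{thm:bound}
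Let $q=\min_iq_i$.
Suppose that either
\begin{enumerate}
  \item $n=1$, $C\geq 0$, and there is a null outcome; or
  \item agents are excludable, $C=0$, and $w_i\geq\max v_i$ for all $i$.
\end{enumerate}
Then
\[
  V\leq\frac{\ln(1/q)}{1-q}\,V_0 .
\]
For all $k,w,\tau$, there is an environment with one buyer and one good in which equality holds and $V_0>0$.
\end{theorem}

The factor equals $(1+k/P)\ln(1+P/k)$.
It does not depend on the number of agents, the number of goods or the distributions.
It grows only logarithmically in the ratio of the stake to the audit cost.
Excludability cannot be dropped from case (2): for the public good above, with $c=0$ and uniform values on $[0,1]$, we have $V/n\to(1-q)/2$ and $V_0/n\to0$.

The last three proofs borrow two devices that were developed for other purposes.
\citet{MadPrat} scale down markups to repair approximate incentives, and \citet{CTT} integrate over such scalings to obtain logarithmic revenue bounds.
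\citet{BH} and \citet{HKM} create incentive compatibility by matching types to surrogate reports with the same distribution.

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:plans}]
Fix a mechanism and an agent, and let the others be truthful.
Until he is audited, nothing that the principal observes depends on his true type, given his report $y$.
Hence the probability $a(y)$ that he is audited and the expectation $t^0(y)$ of $t\cdot\mathbf 1\{\text{he is not audited}\}$ depend only on $y$.
Let $T(y)$ be the expected transfer of the truthful type $y$, and let $L(y)=t^0(y)+a(y)w$.
The bounds on transfers give
\[
  -\tau\leq t^0(y)-a(y)\tau\leq T(y)\leq L(y)\leq w .
\]
No type who reports $y$ expects to pay more than $L(y)$, so \eqref{eq:IC} holds.
The display also gives $L-T\leq aP$.
Since $k/P=q/(1-q)$,
\begin{equation}\label{eq:net}
  T-ka\leq T-\frac kP(L-T)=\frac{T-qL}{1-q}.
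\end{equation}

Conversely, let $-\tau\leq T\leq L\leq w$ and $a=(L-T)/P\in[0,1]$.
The number $T+a\tau=L-aw$ lies in $[-(1-a)\tau,(1-a)w]$.
So the transfer without an audit is feasible if $a<1$, and it is not needed if $a=1$.
An honest agent expects to pay $T$ and a liar expects to pay $L$.
Thus \eqref{eq:IC} ensures truthfulness and participation, and \eqref{eq:net} holds with equality.
\end{proof}

The next two lemmata concern one-dimensional environments.
They use the following facts.
The function $R^\mu$ is Lipschitz, non-negative, and zero on $[0,\mu]$.
Its majorant $\bar R^\mu$ is therefore Lipschitz, agrees with $R^\mu$ at $0$ and $1$, and is affine near every point where it exceeds $R^\mu$.
In particular, $\varphi^\mu$ is bounded and weakly decreasing, and $\bar R^\mu(\sigma)=\int_0^\sigma\varphi^\mu$.
Moreover, $\bar R^\mu$ is affine on $[0,\mu]$.
Indeed, either it exceeds $R^\mu$ throughout $(0,\mu)$, or it has an interior zero and then vanishes everywhere by concavity.

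The first lemma bounds profit using a single deviation to each report.
Audits can implement non-monotone allocations, so reports are ordered by the quantity they receive.

\begin{lemma}\label{lem:upper}
Every feasible plan has $\Pi\leq S(\mu)+\sum_i\mu_iw_i$ for all $\mu\in[0,1]^n$.
\end{lemma}

\begin{proof}
Fix an agent.
Let $h(y)$ be his expected quantity after report $y$, and let $\bar h$ be the essential supremum of $h(\theta)$.
Let $h^*$ be the weakly decreasing quantile function of $h(\theta)$.
Using $\theta$ and independent noise, construct a uniform variable $s$ with $h^*(s)=h(\theta)$ almost surely.
The rank of $h(\theta)$ is one such variable.

The rearrangement inequality $\E[\theta h(\theta)]\leq\int_0^1Xh^*$ gives
\begin{equation}\label{eq:A}
  \E[T]\leq\int_0^1X(u)h^*(u)\,du-\int_0^1U(X(u))\,du .
\end{equation}
Next, apply \eqref{eq:IC} to the type $X(b(s))$ and the report $\theta$.
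Since $b$ has slope $q$ and maps into $[0,1]$, taking expectations gives
\begin{equation}\label{eq:B}
  q\,\E[L]\geq q\int_0^1X(b(u))h^*(u)\,du-\int_{b(0)}^{b(1)}U(X(u))\,du .
\end{equation}
Finally, \eqref{eq:IC} and $L\leq w$ imply $U(x)\geq\max\{0,x\bar h-w\}$.
Therefore
\begin{equation}\label{eq:C}
  \int_0^1U(X(u))\,du-\int_{b(0)}^{b(1)}U(X(u))\,du
  \geq\bar h\int_0^{b(0)}X(u)\,du-b(0)w .
\end{equation}
For $\ell\in[0,\bar h)$, let $\sigma(\ell)=\Pr(h(\theta)>\ell)$, so that $h^*(u)=\int_0^{\bar h}\mathbf 1\{u<\sigma(\ell)\}\,d\ell$ for almost all $u$.
Combining the three inequalities with $b(0)=(1-q)\mu$ yields
\begin{align*}
  \E[T-qL]-(1-q)\mu w
  &\leq\int_0^1\big[X(u)-qX(b(u))\big]h^*(u)\,du-\bar h\int_0^{b(0)}X\\
  &=\int_0^{\bar h}\Big[\int_0^{\sigma(\ell)}X-\int_0^{b(\sigma(\ell))}X\Big]d\ell .
\end{align*}
If $\sigma(\ell)\geq\mu$, the last bracket equals $(1-q)R^\mu(\sigma(\ell))$.
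Otherwise it is at most zero, because $b(\sigma(\ell))>\sigma(\ell)$.
In both cases it is at most $(1-q)\bar R^\mu(\sigma(\ell))$.
Hence
\[
  \frac{\E[T-qL]}{1-q}-\mu w
  \leq\int_0^{\bar h}\bar R^\mu(\sigma(\ell))\,d\ell
  =\int_0^1\varphi^\mu h^*
  =\E[\varphi^\mu(s)h(\theta)].
\]
Restore the index $i$.
Given $\theta_i$, the variable $s_i$ is independent of the outcome, so the last term equals $\E[\varphi_i^\mu(s_i)z_i]$.
Summing over agents and subtracting the cost,
\[
  \Pi-\sum_i\mu_iw_i\leq\E\Big[\sum_i\varphi_i^\mu(s_i)z_i-C(z)\Big]\leq S(\mu),
\]
since the $s_i$ are independent and uniform.
\end{proof}

To match this bound, define a \emph{debt plan} for each $\mu\in[0,\infty)^n$.
Follow Definition~\ref{def:debt} with these changes.
If $\mu_i\leq1$, use the virtual value $\varphi_i^\mu$ and the face values $D_i(\ell)=X_i(b_i(\sigma_i(\ell)))$.
If $\mu_i>1$, use the virtual value zero and face values zero.
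The plan's prices are the expectations of \eqref{eq:debt} given the agent's report.
Let
\[
  B_i(\mu)=\E\int_0^{z_i(0,s_{-i})}D_i(\ell)\,d\ell ,
\]
and write $\mu\wedge1$ for the vector with entries $\min\{\mu_i,1\}$.

\begin{lemma}\label{lem:debt}
The debt plan for $\mu$ is a plan with $0\leq T_i\leq L_i\leq B_i(\mu)$, and \eqref{eq:IC} holds even conditional on $s_{-i}$.
Its profit is
\[
  \Pi(\mu)=S(\mu\wedge1)+\sum_i\mu_iB_i(\mu).
\]
\end{lemma}

\begin{proof}
An agent with $\mu_i>1$ pays nothing, has $B_i(\mu)=0$, and cannot affect the outcome.
His constraints hold, and his virtual value is the same as for $\mu_i=1$, namely zero.

Fix an agent with $\mu_i\leq1$, fix $s_{-i}$, and write $z(u)$ for $z_i(u,s_{-i})$.
By revealed preference, his quantity weakly increases in his virtual value.
So $z(u)$ weakly decreases in $u$, and the bounds on prices follow.
By the tie-breaking rule, $z$ is constant wherever $\varphi^\mu$ is.
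This has two consequences for $\ell<z(0)$.
First, $\sigma(\ell)\geq\mu$, since $\varphi^\mu$ is constant on $[0,\mu)$.
Second, $\sigma(\ell)$ is not interior to an interval on which $\bar R^\mu$ is affine.
Thus
\begin{equation}\label{eq:contact}
  b(\sigma(\ell))\leq\sigma(\ell)
  \qquad\text{and}\qquad
  R^\mu(\sigma(\ell))=\bar R^\mu(\sigma(\ell)).
\end{equation}

Let type $x$ report truthfully and draw the rank $s$.
If $z(s)\leq\ell<z(0)$, then $b(\sigma(\ell))\leq\sigma(\ell)\leq s\leq\Pr(\theta\geq x)$, and so $D(\ell)\geq x$.
His utility is therefore
\[
  \int_0^{z(s)}\max\{0,x-D(\ell)\}\,d\ell=\int_0^{z(0)}\max\{0,x-D(\ell)\}\,d\ell .
\]
This is non-negative.
It is also at least $\int_0^{z(s')}(x-D(\ell))\,d\ell$, his utility from any rank $s'$ at the liar's price.
So \eqref{eq:IC} holds given $s_{-i}$.

Now consider one unit $\ell$, with cutoff $\sigma$ and face value $D=X(b(\sigma))$.
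By \eqref{eq:contact}, its contribution to the expectation of $T-qL$ over the agent's own type is
\begin{align*}
  \int_0^\sigma\min\{X(u),D\}\,du-q\sigma D
  &=\big(b(\sigma)-q\sigma\big)D+\int_{b(\sigma)}^\sigma X\\
  &=(1-q)\big(\mu D+\bar R^\mu(\sigma)\big).
\end{align*}
Integrate over $\ell$, using $\int_0^{z(0)}\bar R^\mu(\sigma(\ell))\,d\ell=\int_0^1\varphi^\mu(u)z(u)\,du$, and then over $s_{-i}$.
The agent's term in \eqref{eq:profit} is $\mu_iB_i(\mu)+\E[\varphi_i^\mu(s_i)z_i(s)]$.
The formula for $\Pi(\mu)$ follows because $z(s)$ maximizes virtual surplus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
Take $\mu=0$.
The prices \eqref{eq:debt} lie in $[0,\bar x_i]\subseteq[-\tau_i,w_i]$, so they can be enforced at every profile of reports and ranks.
By Lemma~\ref{lem:debt}, the debt auction satisfies claim (2) and earns $S(0)$.
By Lemmata~\ref{lem:plans} and~\ref{lem:upper}, no mechanism earns more.
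This proves claim (1).

For claim (3), take an optimal mechanism and its induced plan.
Every inequality in the proof of Lemma~\ref{lem:upper} with $\mu=0$ must be an equality.
Equality in \eqref{eq:A} means that, for almost every $\ell$, the set $\{u\colon h(X(u))>\ell\}$ maximizes the integral of $X$ among sets of its measure.
As $X$ is strictly decreasing, this set is an initial interval up to a null set.
So $h(X(u))=h^*(u)$ almost everywhere.
We may therefore repeat that proof with $s$ equal to the rank of $\theta$ itself.
Equality in \eqref{eq:B} then gives
\[
  U(X(qu))=X(qu)\,h(X(u))-L(X(u))\qquad\text{for almost all }u.
\]
The payoff of type $X(qu)$ from the report $X(u)$ is at least the right side and at most the left side, so he is indifferent.
Equality in \eqref{eq:C} gives $\int_q^1U(X(u))\,du=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:object}]
We have $R(u)=\frac1{1-q}\int_q^1uX(mu)\,dm$, an average of strictly concave functions of $u$.
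Hence $\varphi(u)=R'(u)=(X(u)-qX(qu))/(1-q)$, which is the stated virtual value.
It is continuous and strictly decreasing, positive at $0$ and negative at $1$.
Its unique zero is the rank of $r$.
The winner's cutoff is $1-F(p)$, so his face value is $\hat x(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wealth}]
Let $A\subseteq\mathbb R^{1+n}$ be the convex hull of the points $(\Pi(\mu),B(\mu))$ for $\mu\in[0,\infty)^n$.
Let
\[
  V'=\sup\{\Pi\colon(\Pi,B)\in A,\ B\leq w\}.
\]
Both \eqref{eq:IC} and \eqref{eq:profit} are preserved when allocation rules and prices are averaged.
So, by Lemma~\ref{lem:debt}, each point of $A$ with $B\leq w$ comes from a feasible plan with profit $\Pi$.
Thus $V'\leq V$.

The point for $\mu=(2,\dots,2)$ has $B_i=0<w_i$ for all $i$, which is Slater's condition.
By the Lagrange multiplier theorem for convex programs \citep[Theorem 28.2]{Rock}, there is $\mu^*\geq0$ such that $\Pi+\mu^*\cdot(w-B)\leq V'$ on $A$.
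Evaluate this at the debt plan for $\mu^*$.
Lemma~\ref{lem:debt} gives
\[
  S(\mu^*\wedge1)+(\mu^*\wedge1)\cdot w\leq S(\mu^*\wedge1)+\mu^*\cdot w\leq V'\leq V .
\]
By Lemmata~\ref{lem:plans} and~\ref{lem:upper}, $V\leq S(\mu)+\mu\cdot w$ for all $\mu\in[0,1]^n$.
Hence the minimum is attained at $\mu^*\wedge1$ and equals $V=V'$.
\end{proof}

For one agent with an arbitrary type, the idea is to express profit in both problems as the same difference of indirect utilities.

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
For a menu $M$, define
\begin{align*}
  H_M(x,s)&=\max_{(\zeta,\pi)\in M}\big\{v(x,\zeta)-C(\zeta)-s\,(\pi-C(\zeta))\big\},\\
  \Psi(M)&=\frac{\E[H_M(\theta,q)-H_M(\theta,1)]}{1-q}.
\end{align*}
By \eqref{eq:aux}, the maximand is $s$ times the utility of the auxiliary type $(x,s)$.
So the maximizers are this type's optimal choices, and a Borel selection of them exists.
The function $H_M(x,\cdot)$ is convex and Lipschitz.
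Wherever it is differentiable, its derivative is minus the markup of every maximizer.
Integrating over $s$ shows that $M$ earns $\Psi(M)$ in the auxiliary problem, however ties are broken.

Every mechanism in the auxiliary problem amounts to optimal choice from a menu: take the closure of its pairs of lotteries and expected transfers, and add $(z_0,0)$.
The optimal auxiliary profit is therefore $\sup_M\Psi(M)$.
The supremum is attained, because the set of menus is compact and $\Psi$ is continuous in the Hausdorff metric.
Deleting all items with a negative markup leaves a menu and does not lower profit.
Indeed, types who chose a surviving item can keep it, and all other types now yield at least zero.
So some optimal menu has non-negative markups.

Now take a feasible plan in the problem with audits.
Let $M$ be the closure of $\{(Q(y),L(y))\colon y\in\Theta\}$ together with $(z_0,0)$.
Then \eqref{eq:IC} says $U\geq H_M(\cdot,1)$.
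For each $x$, with $\zeta=Q(x)$,
\begin{align}
  T(x)-qL(x)-(1-q)C(\zeta)
  &=v(x,\zeta)-C(\zeta)-q\big(L(x)-C(\zeta)\big)-U(x)\nonumber\\
  &\leq H_M(x,q)-H_M(x,1).\label{eq:H}
\end{align}
Hence $\Pi\leq\Psi(M)$.
By Lemma~\ref{lem:plans}, $V\leq\max_M\Psi(M)$.

Conversely, let $M$ have non-negative markups, and define $Q$, $T$ and $L$ as in the theorem.
Then $U=H_M(\cdot,1)$, which gives \eqref{eq:IC} and $T\leq L$.
Also $L\leq w$, and \eqref{eq:H} holds with equality.
Its right side is non-negative because markups are, and $L(x)\geq C(\zeta)\geq0$.
It follows that $T\geq0$.
So the plan is feasible and earns $\Psi(M)$, and Lemma~\ref{lem:plans} completes the proof.
\end{proof}

The remaining proofs use Kantorovich duality in the following form \citep[Theorems 4.1 and 5.10]{Villani}.
Let $v$ be continuous on a product $\Theta\times Y$ of compact metric spaces, and fix a probability measure on each factor.
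Then some coupling $\gamma$ maximizes $\int v\,d\gamma$, and there are continuous functions $U$ and $\pi$ such that
\[
  U(x)=\max_{\zeta\in Y}\{v(x,\zeta)-\pi(\zeta)\},\qquad
  \pi(\zeta)=\max_{x\in\Theta}\{v(x,\zeta)-U(x)\},
\]
and $U(x)+\pi(\zeta)=v(x,\zeta)$ for $\gamma$-almost all $(x,\zeta)$.

Fix $g$ and an agent, and apply this to the problem that defines $W(m)$.
Take $Y=\Delta(Z)$ if $m=1$, and add $\varnothing$ as an isolated point if $m<1$.
Call the resulting objects $\gamma^m$, $U^m$ and $\pi^m$, and shift the two functions by opposite constants so that $\min U^m=0$.
Then $0\leq\pi^m\leq\max v$, and $\pi^m(\varnothing)=0$ if $m<1$.
With $p(m)=\int\pi^m\,d\nu$, we have
\begin{equation}\label{eq:strong}
  W(m)=\int U^m\,dF+m\,p(m).
\end{equation}
Call a bounded pair $(U,\pi)$ \emph{admissible} if $U\geq0$ and $U(x)+\pi(\zeta)\geq v(x,\zeta)$ on $\Theta\times\Delta(Z)$.
Integrating against $\gamma^m$ shows that every admissible pair satisfies
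\begin{equation}\label{eq:weak}
  W(m)\leq\int U\,dF+m\int\pi\,d\nu .
\end{equation}
In particular, $W(m')\leq W(m)+(m'-m)p(m)$ for all $m,m'$.
So $W$ is concave and Lipschitz, $p$ is weakly decreasing, and
\begin{equation}\label{eq:chord}
  W(1)-W(q)=\int_q^1p(m)\,dm .
\end{equation}

The next lemma runs these markets for all agents at once.

\begin{lemma}\label{lem:surrogate}
Fix $g$ and $m\in(0,1]$.
If $m<1$, let agents be excludable.
There is an allocation rule $g^m$ that associates with each report $y$ of agent $i$ a random item $\zeta$ such that:
\begin{enumerate}
  \item almost surely $v_i(y,\zeta)-\pi_i^m(\zeta)=U_i^m(y)$;
  \item if the others are truthful, the report $y$ gives each type $x$ the expected value $\E[v_i(x,\zeta)]$;
  \item under truthful reporting, $(\theta_i,\zeta)$ has distribution $\gamma_i^m$.
\end{enumerate}
The outcome has the same distribution under $g^1$ as under $g$.
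\end{lemma}

\begin{proof}
For each agent independently, draw $\zeta$ from the conditional distribution of $\gamma_i^m$ given his report.
If $\zeta\neq\varnothing$, draw a surrogate report from the conditional distribution of $\theta_i$ given $Q_i(\theta_i)=\zeta$.
If $\zeta=\varnothing$, draw the surrogate from $F_i$.
Apply $g$ to the surrogates, and exclude the agents who drew $\varnothing$, if there are any.

The surrogates of truthful agents are independent, and that of agent $j$ has distribution $mF_j+(1-m)F_j=F_j$.
This gives the last claim, and (3) holds by construction.
For reports outside a Borel $F_i$-null set $N_i$, property (1) holds, and almost surely the surrogate $y'$ satisfies $Q_i(y')=\zeta$ whenever $\zeta\neq\varnothing$.
So (2) also holds for these reports.

For a report $y\in N_i$, instead select an item $\zeta$ that satisfies (1), and disregard the other reports.
Draw the outcome from $\zeta$, or, if $\zeta=\varnothing$, choose a fixed outcome that excludes $i$.
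If several agents make such reports, follow the one with the lowest index.
Truthful agents make such reports with probability zero, so the other claims are unaffected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markets}]
Take a feasible plan with allocation rule $g$, and fix an agent.
Let $\pi(\zeta)=\sup_x\{v(x,\zeta)-U(x)\}$.
The pair $(U,\pi)$ is admissible, and $\pi(Q(y))\leq L(y)$ by \eqref{eq:IC}.
So \eqref{eq:weak} gives $W(q)\leq\E[U]+q\,\E[L]$.
Since $(\theta,Q(\theta))$ is a coupling of $F$ and $\nu$, also $\E[U]+\E[T]\leq W(1)$.
Hence $\E[T-qL]\leq W(1)-W(q)$.
By Lemma~\ref{lem:plans}, $V$ is at most the stated supremum.

Conversely, fix any $g$.
For each agent, let
\[
  U=\min\{U^q,U^1\},\quad \pi=\max\{\pi^q,\pi^1\},\quad
  U'=\max\{U^q,U^1\},\quad \pi'=\min\{\pi^q,\pi^1\}.
\]
Both $(U,\pi)$ and $(U',\pi')$ are admissible.
Pointwise, $U+U'=U^q+U^1$ and $q\pi+\pi'\leq q\pi^q+\pi^1$.
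By \eqref{eq:strong},
\[
  \Big(\int U\,dF+q\int\pi\,d\nu\Big)+\Big(\int U'\,dF+\int\pi'\,d\nu\Big)\leq W(q)+W(1).
\]
The second bracket is at least $W(1)$ by \eqref{eq:weak}.
So the first is at most $W(q)$.

Use the rule $g^1$ of Lemma~\ref{lem:surrogate}.
With $\zeta$ the random item for report $y$, set
\[
  T(y)=\E[v(y,\zeta)]-U(y)
  \qquad\text{and}\qquad
  L(y)=\E[\pi(\zeta)].
\]
Admissibility gives \eqref{eq:IC} and $T\leq L$.
Property (1) and $U\leq U^1$ give $T(y)\geq\E[\pi^1(\zeta)]\geq0$, and we have $L\leq\max v\leq w$.
So this is a feasible plan.
By property (3),
\[
  \E[T-qL]=W(1)-\int U\,dF-q\int\pi\,d\nu\geq W(1)-W(q).
\]
The expected cost is the same as under $g$, and Lemma~\ref{lem:plans} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
In case (1), let $M$ be an optimal menu from Theorem~\ref{thm:scaling}, with non-negative markups.
Let $\rho(x,s)$ be the markup of the item chosen by the auxiliary type $(x,s)$.
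Fix $s$ and multiply all markups by $s$.
The new prices lie in $[0,w]$, and at these prices the same item is optimal for the original type $x$.
This mechanism uses no audits, so $s\,\E[\rho(\theta,s)]\leq V_0$.
Therefore
\[
  V=\frac1{1-q}\int_q^1\E[\rho(\theta,s)]\,ds
  \leq\frac{V_0}{1-q}\int_q^1\frac{ds}{s}
  =\frac{\ln(1/q)}{1-q}V_0 .
\]

In case (2), fix $g$ and $m\in[q,1]$.
Use the rule $g^m$, never audit, and charge agent $i$ the price $\pi_i^m(\zeta)\in[0,w_i]$ of his item.
By properties (1) and (2) in Lemma~\ref{lem:surrogate}, type $x$ obtains $U_i^m(x)\geq0$ from the truth and no more from any other report.
By property (3), profit is $m\sum_ip_i(m)$.
Hence $\sum_ip_i(m)\leq V_0/m$.
Since each $p_i$ is weakly decreasing and $q\leq q_i$, equation \eqref{eq:chord} gives
\[
  \sum_i\frac{W_i^g(1)-W_i^g(q_i)}{1-q_i}
  \leq\frac1{1-q}\int_q^1\sum_ip_i(m)\,dm
  \leq\frac{\ln(1/q)}{1-q}V_0 .
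\]
The bound now follows from Theorem~\ref{thm:markets}.

For equality, take one buyer, $Z=\{0,1\}$, $C=0$, $\bar x=w$ and $X(u)=w\min\{1,q/u\}$.
Without audits a posted price is optimal \citep{Myerson,RZ}, so $V_0=\max_uuX(u)=qw$.
By Theorem~\ref{thm:auction},
\[
  V\geq\int_0^1\varphi=R(1)=\frac1{1-q}\int_q^1\frac{qw}{u}\,du=\frac{\ln(1/q)}{1-q}V_0 .\qedhere
\]
\end{proof}

\end{document}
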